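# Near-Optimal Communication Cost for Strongly Convex Semi-Decentralized Federated Learning on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-decentralized federated learning saves energy by replacing expensive device-to-server (D2S) transmissions with cheap device-to-device (D2D) ones. We study how much can be saved. Consider $n$ clients with smooth, strongly convex losses of condition number $\kappa\ge2$, on any undirected network with arbitrary link prices. We determine, within a factor $O(\log^2 n)$, the least expected total price of reaching relative accuracy $\epsilon\le1/16$, when local computation is free and the number of steps may not depend on the model dimension. For $\kappa\ge n$ the answer is

$$M+\Lambda\sqrt\kappa\,\log(1/\epsilon),\qquad \Lambda=\max_k\sqrt k\,\delta_k .$$

Here $M$ is the price of a minimum spanning tree, and $\delta_k$ is the mean distance from a random client to the nearest of $k$ further random clients. The lower bound allows randomization, arbitrary messages and a free downlink. The upper bound comes from an accelerated method that polls uniform samples of many sizes at different frequencies.

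We also treat time-varying directed links inside $c\ge2$ fixed, dense clusters of equal size. If an uplink costs $1$, a D2D broadcast costs $\rho\le1$, and $\kappa\ge n$, the optimal cost is $\Theta\big((\sqrt c+\rho\sqrt n)\sqrt\kappa\log(1/\epsilon)\big)$.

## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients. In its original form [2], a server repeatedly samples clients and averages their updates. At the wireless edge, an uplink can consume far more energy than a transmission to a nearby device. *Semi-decentralized FL* [3, 4] therefore lets clients combine their updates over D2D links before some of them contact the server.

Parasnis, Hosseinalipour, Chu, Chiang and Brinton [1] asked how the D2D topology should govern this division of work. Their algorithm chooses the number of uplinks from degree-based bounds on the singular values of the cluster mixing matrices. They prove an $O(1/t)$ convergence rate. Their experiments measure the total cost of reaching a target accuracy, defined as the number of uplinks plus $0.1$ times the number of D2D transmissions.

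This leaves the underlying question open. *On a given network, what is the least total cost that any method can achieve, and which property of the network determines it?*

We answer this question for smooth, strongly convex losses on undirected networks, up to a factor $O(\log^2n)$. The deciding property is the profile of nearest-neighbor distances. At scale $k$, a network resembles $k$ groups of clients at distance about $\delta_k$ from their neighbors. Optimizing over $k$ such groups takes order $\sqrt{k\kappa}$ exchanges for each halving of the error. We show that the most expensive scale is a lower bound, and that one algorithm can serve all scales at nearly that price.

### 1.1 Summary of Contributions

All results concern the losses and protocols of Section 2.

1. ***A Lower Bound on Every Undirected Network:*** Every protocol pays $\Omega(M+\Lambda\sqrt\kappa\log(1/\epsilon))$, with an absolute constant. The bound allows local steps, coding, wireless broadcast and event-triggered transmissions.

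2. ***A Nearly Matching Algorithm:*** Our method is within $O(\log^2n)$ of optimal on every undirected network, for all $\kappa\ge2$ and $\epsilon\le1/16$ (Theorem 5.4). One sampling schedule, depending only on $n$ and $\kappa$, achieves this on all these networks at once. Only the routing needs to know the topology.

3. ***The Optimal Order for Dense Time-Varying Digraphs:*** Take $c\ge2$ fixed, equal, dense clusters and $\kappa\ge n$. Then $O(\sqrt{c\kappa})$ uplinks and $O(\sqrt{n\kappa})$ D2D broadcasts halve the error. This simultaneously minimizes the order of the number of uplinks and of the total number of transmissions (Theorem 6.1).

4. ***A Transition at Dimension Two:*** For $\kappa\ge n$, a three-dimensional D2D grid saves as much as a complete D2D graph, up to constants. A planar grid does so up to logarithms, whereas a line does not (Corollary 6.2).

We do not characterize general directed networks, and we do not optimize latency.

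***Notation:*** We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. Norms are Euclidean. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

### 1.2 Related Work

***Semi-decentralized and Energy-Aware FL:*** References [1, 3, 4, 5] analyze particular combinations of D2D mixing and server aggregation, and [6] designs mixing matrices to save energy. To our knowledge, no earlier work bounds the total cost of all protocols from below on each network.

***Optimal Decentralized Optimization:*** The methods of [7, 8] are optimal in the number of rounds, for the worst graph with a given diameter or spectral gap. Reference [9] counts individual messages. These methods use every client at least order $\sqrt\kappa$ times per halving of the error, so their guarantees require at least order $n\sqrt\kappa$ messages. On a planar grid with $\kappa\ge n$, we need $O(\sqrt{n\kappa}\log^2n)$. Graph-by-graph optimality has been studied for running time, in optimization [10] and in distributed graph algorithms [11, 12].

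***Finite-Sum Optimization:*** A star with unit prices corresponds to the finite-sum problem. For it, the upper bound $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ [13, 14] and a nearly matching lower bound [15] are known. Routing a mini-batch version of these methods over a network does not give our result. With batch size $s$ and a full gradient every $h$ iterations, the usual guarantee needs order $\sqrt{\kappa(1+h/s)}$ iterations. On a planar grid each costs order $\sqrt{ns}+n/h$, and the best choice gives $n^{2/3}\sqrt\kappa$.

***Techniques We Build On:*** Our algorithm combines the momentum toward averaged snapshots of [14], the nested gradient differences of [16], and block-averaged proximal centers as in gradient sliding [17, 18]. Our lower bound splits Nesterov's chain [19] between two groups of clients, as in [7, 20]. It hides many such chains by random rotations and flat regions, as in [15]. Moats [21], Bird's cost allocation [22] and trees on random samples [23] come from network design.

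## 2 Learning and Communication Setup

### 2.1 System Model and Learning Objective

There are $n\ge2$ clients and a parameter server (PS), labeled $0$. Client $i$ has a loss $f_i:\mathbb R^p\to\mathbb R$. The objective is $f=\frac1n\sum_if_i$, with minimizer $x^*$. We write $F(x)=f(x)-f(x^*)$.

**Assumption 1 (Strong Convexity and Smoothness).** Every $f_i$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient, with $\kappa:=\beta/\mu\ge2$.

We place no further restriction on data heterogeneity.

### 2.2 D2D and D2S Cost Model

An *undirected network* is a connected graph on $\{0\}\cup[n]$ with nonnegative link prices. Links at node $0$ are D2S links. Let $d(u,v)$ be the price of a cheapest path from $u$ to $v$, possibly through the PS.

A *protocol* runs in synchronous steps and may use shared randomness. In each step:

1. Every client may evaluate $f_i$ and $\nabla f_i$ at one point, at no cost.
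2. Every node may then send a message of any length to any set of nodes. A client pays its largest distance to a recipient. The PS pays nothing.

A node's actions are measurable functions of its own history and the shared randomness. At the end, the PS outputs $\hat x$. The number $Q$ of steps is finite and otherwise arbitrary, but it may not depend on the losses or on $p$. This restriction prevents a client from learning its whole loss and sending it in one message.

A protocol *attains accuracy $\epsilon$ at cost $\mathcal C$* if, for every $p$ and all losses satisfying Assumption 1,

$$\mathbb EF(\hat x)\le\epsilon F(0)\qquad\text{and}\qquad\mathbb E[\text{total payment}]\le\mathcal C .$$

On undirected networks our algorithm needs much less than this model allows. It sends vectors of $\mathbb R^p$ over single links, and pays the link price for each vector, even on the downlink. Our bounds therefore also cover serverless networks: attach the PS to one client by a link of price zero.

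## 3 Proposed Method for Multiscale Polling

One node, the *hub*, stores the state of the algorithm. The other clients keep no state between polls. The algorithm runs in epochs.

### 3.1 Levels and Anchors

Let $J=\lceil\log_4n\rceil$. Choose powers of two $N_0\ge N_1\ge\dots\ge N_J\ge1$, called the *counts*. An epoch has $N_0$ iterations. Level $j$ divides them into $N_j$ consecutive blocks of equal length, so the blocks of different levels are nested.

Iteration $t$ produces a pair $(y^t,z^t)$. Level $j$ has an *anchor* $(w_j,u_j)$. In its first block, the anchor is $(x^{\rm in},x^{\rm in})$, where $x^{\rm in}$ is the input of the epoch. In each later block, it is the average of $(y^t,z^t)$ over the preceding block of level $j$. Set

$$\tau_j=4\sqrt\kappa\,2^{-j},\qquad\tau=\sum_{j=0}^J\tau_j .$$

### 3.2 In-Network Aggregations

At iteration $t$ the hub forms

$$x^t=\frac{u_0+\sum_j\tau_jw_j}{1+\tau},\qquad q_0=x^t,\qquad q_j=w_j\quad(j\ge1).\tag{1}$$

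Whenever a block of level $j$ begins, the hub makes a *level-$j$ poll*. For $j<J$, it draws a fresh list $S_j$ of $4^j$ independent uniform clients. Level $J$ polls everyone, and we call this a *full poll*. The polls return

$$g_j=4^{-j}\sum_{i\in S_j}\big(\nabla f_i(q_j)-\nabla f_i(q_{j+1})\big)\quad(j<J),\qquad g_J=\nabla f(q_J).\tag{2}$$

Only these sums must reach the hub, so relays may add the vectors they receive. The hub reuses $g_j$ throughout the block. If $j<J$ and $N_j=1$, then $q_j=q_{j+1}=x^{\rm in}$, so $g_j=0$ and the poll is skipped.

### 3.3 Global Update at the Hub

The hub completes the iteration with

$$z^t=\frac1\tau\Big(\sum_j\tau_ju_j-\frac1\mu\sum_jg_j\Big),\qquad y^t=\frac{z^t+\sum_j\tau_jw_j}{1+\tau}.\tag{3}$$

**Algorithm 1: Multiscale Polling**

1. Set $x^{\rm in}=0$.
2. Repeat for $\lceil\log_2(1/\epsilon)\rceil$ epochs:
   - For $t=1,\dots,N_0$: update the anchors of the levels that begin a block, compute (1), poll those levels as in (2), and compute (3).
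   - Replace $x^{\rm in}$ by $x^{\rm out}=\frac1{N_0}\sum_ty^t$.
3. Deliver $x^{\rm in}$ to the PS.

## 4 Convergence Analysis

The results of this section do not depend on how polls are routed. **Proofs not given in the main text are in the appendix.**

### 4.1 Preliminaries

We use the convex potential $\Phi(y,z)=F(y)+\frac\mu2\|z-x^*\|^2$. Every convex function $h$ with a $\beta$-Lipschitz gradient satisfies [19, Theorem 2.1.5]

$$\|\nabla h(w)-\nabla h(x)\|^2\le2\beta\big(h(w)-h(x)-\langle\nabla h(x),w-x\rangle\big).\tag{4}$$

### 4.2 Results

A reused sampling error is correlated with later iterates. The two parts of an anchor address this together: $w_j$ controls the size of the error, and $u_j$ controls the correlation.

**Lemma 4.1.** *Under Assumption 1, every iteration satisfies*

$$\mathbb EF(y^t)\le\sum_{j=0}^J\tau_j\,\mathbb E\big[\Phi(w_j,u_j)-\Phi(y^t,z^t)\big].$$

The right side telescopes separately at each level, which gives the following.

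**Theorem 4.2.** *Under Assumption 1, an epoch started at $x^{\rm in}$ satisfies*

$$\mathbb EF(x^{\rm out})\le8\sqrt\kappa\Big(\sum_{j=0}^J\frac{2^{-j}}{N_j}\Big)F(x^{\rm in}).$$

Large samples can thus be polled rarely. We now choose the counts.

**Corollary 4.3.** *Suppose a level-$j$ poll has expected cost at most $C_j$, where $0<C_0\le\dots\le C_J$. Suppose also that a full poll costs at most $C_{\rm full}$. Each of the following choices gives $\mathbb EF(x^{\rm out})\le F(x^{\rm in})/2$ under Assumption 1.*

*(a) There are counts for which an epoch has expected cost at most*

$$C_{\rm full}+32\sqrt\kappa\Big(\sum_j\sqrt{2^{-j}C_j}\Big)^2 .$$

*(b) There are counts depending only on $n$ and $\kappa$ for which it is at most*

$$C_{\rm full}+32\sqrt\kappa\,(J+1)\sum_j2^{-j}C_j .$$

## 5 Nearest-Neighbor Cost Bounds

Fix an undirected network. For independent uniform clients $X_0,X_1,\dots$, define

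$$\delta_k=\mathbb E\min_{1\le a\le k}d(X_0,X_a),\qquad\Lambda=\max_{k\ge1}\sqrt k\,\delta_k .$$

Let $M_0$ be the length, under $d$, of a minimum spanning tree of the clients. Let $M$ be the same quantity for the clients together with the PS. Let $\Delta\in[1,\infty]$ be the ratio of the largest to the smallest distance between distinct clients, taken to be $\infty$ if the smallest is zero. Finally, put

$$\lambda_j=2^{-j}\sum_{k\le4^j}\delta_k,\qquad\Lambda^+=\Big(\sum_{j=0}^J\sqrt{\lambda_j}\Big)^2 .$$

**Fact 1.** *Let $\pi_i(r)$ be the fraction of clients at distance at most $r$ from $i$. Then*

$$\delta_k=\frac1n\sum_i\int_0^\infty(1-\pi_i(r))^k\,dr,\qquad\delta_{k+1}\le\Big(1-\frac1n\Big)\delta_k,\qquad\delta_1\le2\delta_2 .$$

The first statement integrates a tail probability, and the second uses $\pi_i\ge1/n$. The third follows from $d(X_0,X_1)\le d(X_0,\{X_1,X_2\})+d(X_1,\{X_0,X_2\})$. By the second statement, the maximum defining $\Lambda$ is attained at some $k\le n$.

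We first bound the price of polling.

**Proposition 5.1.** *For a suitable client as the hub, one can take $C_j=6\cdot2^j\lambda_j$ and $C_{\rm full}=2M_0$. Moreover,*

$$M_0\le2\sum_{k\le n}\delta_k\le4\Lambda\sqrt n,\qquad\lambda_j\le2\Lambda,\qquad\Lambda^+=O\big(\Lambda\log^2\min\{n,2\Delta\}\big).$$

For the lower bound, we look for gaps that information must cross repeatedly. A *moat of mass $\omega>0$* consists of a client $i$ and radii $0\le r<R$ such that:

- at least $\omega n$ clients are at distance at most $r$ from $i$;
- at least $\omega n$ clients are at distance at least $R$ from $i$.

Its *width* is $W=R-r$. A family of moats is *separated* if $d(i_a,i_b)\ge R_a+R_b$ for all $a\ne b$.

**Proposition 5.2.** *Suppose a protocol attains accuracy $\epsilon\le1/16$ at cost $\mathcal C$. Then $\mathcal C\ge(1-\epsilon)M$, and every separated family of moats satisfies*

$$\mathcal C\ge\frac1{64}\ln\frac1\epsilon\;\sum_aW_a\max\Big\{\sqrt{\kappa\omega_a},\frac1{\ln(4n)}\Big\}.$$

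The next result connects the two sides. At the scale that maximizes $\sqrt k\,\delta_k$, every network contains wide moats of large mass.

**Proposition 5.3.** *Every undirected network has a separated family with $\sum_aW_a\sqrt{\omega_a}\ge\Lambda/160$. It also has a separated family with $\sum_aW_a\ge M_0/(4+4\ln n)$.*

*Proof.* Since $\delta_1\le2\delta_2$, some $k\ge2$ satisfies $\delta_k\ge\Lambda/\sqrt{2k}$. Draw $X_0,\dots,X_k$ and set

$$R_a=\tfrac12\min_{b\ne a}d(X_a,X_b).$$

Then $d(X_a,X_b)\ge R_a+R_b$ and $\mathbb ER_a=\delta_k/2$.

Let $\omega=1/(1024k)$. For each client $i$, define

$$r(i)=\min\{r\ge0:\pi_i(r)\ge\omega\},\qquad\bar r(i)=\min\{r\ge0:\pi_i(r)>1-\omega\}.$$

At least $\omega n$ clients are at distance at least $\bar r(i)$ from $i$. Around $X_a$, take the inner radius $r(X_a)$ and the outer radius $\min\{R_a,\bar r(X_a)\}$. Discard $a$, and put $W_a=0$, unless the width is positive. This gives a separated family of moats of mass $\omega$, with

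$$W_a\ge R_a-r(X_a)-(R_a-\bar r(X_a))_+ .$$

We bound the two subtracted terms. For $r<r(i)$, we have $(1-\pi_i(r))^{1/\omega}\ge(1-\omega)^{1/\omega}\ge1/4$. Fact 1 and the definition of $\Lambda$ give

$$\mathbb E\,r(X_a)\le4\delta_{1024k}\le\frac\Lambda{8\sqrt k}.$$

For $r\ge\bar r(i)$, we have

$$\Pr(R_a>r\mid X_a=i)=(1-\pi_i(2r))^k\le\omega\,(1-\pi_i(2r)).$$

Integrating gives $\mathbb E(R_a-\bar r(X_a))_+\le\omega\delta_1/2\le\Lambda/(2048k)$. Therefore

$$\mathbb EW_a\ge\frac\Lambda{\sqrt k}\Big(\frac1{2\sqrt2}-\frac18-\frac1{2048}\Big)\ge\frac\Lambda{5\sqrt k}.$$

Summing over $a$ and multiplying by $\sqrt\omega=1/(32\sqrt k)$ proves the first claim for some outcome of the sample.

For the second claim, choose $k\le n$ maximizing $k\delta_k$. Use radii $0$ and $R_a$, with mass $1/n$, whenever $R_a>0$. The expected total width is at least $k\delta_k/2$. Proposition 5.1 gives $M_0\le2(1+\ln n)\,k\delta_k$. ∎

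Combining these propositions gives our main result.

**Theorem 5.4.** *Consider any undirected network, losses satisfying Assumption 1, and $0<\epsilon\le1/16$.*

*(a) Every protocol of Section 2.2 that attains accuracy $\epsilon$ has cost*

$$\Omega\Big(M+\Big(\Lambda\sqrt\kappa+\frac{M_0}{\log^2n}\Big)\log\frac1\epsilon\Big).$$

*(b) Algorithm 1 attains accuracy $\epsilon$ at cost*

$$O\Big(M+\big(\Lambda^+\sqrt\kappa+M_0\big)\log\frac1\epsilon\Big),\qquad\Lambda^+=O\big(\Lambda\log^2\min\{n,2\Delta\}\big).$$

*(c) With counts that depend only on $n$ and $\kappa$, part (b) holds with $\Lambda\log^2n$ in place of $\Lambda^+$. This schedule is within $O(\log^2n)$ of optimal on every undirected network.*

*Proof.* For (a), apply Proposition 5.2 to the two families in Proposition 5.3. For (b) and (c), insert Proposition 5.1 into Corollary 4.3. If $\delta_1=0$, all polls are free and the counts of Corollary 4.3(b) suffice. Each epoch halves the expected error, and the final delivery to the PS costs at most $M$. ∎

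**Remark 1.** If $\kappa\ge n$, then $M_0\le4\Lambda\sqrt\kappa$, so the terms containing $M_0$ can be dropped. The optimal cost is then $\Theta(M+\Lambda\sqrt\kappa\log(1/\epsilon))$ whenever $\Lambda^+=O(\Lambda)$. On a star with unit prices, $M=n$ and $\Lambda,\Lambda^+=\Theta(\sqrt n)$, which recovers the finite-sum rates.

## 6 Evaluation on Edge Networks

We now use the prices of [1]. An uplink costs $1$, a D2D transmission costs $\rho\in[0,1]$, and the downlink is free.

### 6.1 Case 1: Dense, Time-Varying, Directed Clusters

The clients form $c$ fixed clusters of sizes $n_\ell\le n/2$, with no D2D links between clusters. In every round, cluster $\ell$ carries an arbitrary digraph with all out-degrees at least $\alpha n_\ell$, where $\alpha>0$ and self-loops may be counted. A transmission reaches all out-neighbors of its sender.

The digraphs are independent of the losses and of the protocol's randomness. Each is revealed for free after its round, as it is to the access points in [1]. Put

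$$\Sigma=\sum_\ell\sqrt{n_\ell/n},\qquad H=1+\log_2\frac{\max_\ell n_\ell}{\min_\ell n_\ell}.$$

**Theorem 6.1.** *Under Assumption 1, for every such sequence of digraphs and every $\epsilon\le1/16$, attaining accuracy $\epsilon$ costs*

$$\Omega\Big(c+\rho n+(\Sigma+\rho\sqrt n)\sqrt\kappa\log\frac1\epsilon\Big),$$

*even if the sequence is known in advance. Without that knowledge, Algorithm 1 attains accuracy $\epsilon$ at cost*

$$O\Big(\Big[\frac c\alpha+\rho n+\Big(\frac{H\Sigma}{\sqrt\alpha}+\rho\sqrt n\Big)\sqrt\kappa\Big]\log\frac1\epsilon\Big).$$

*In particular, for clusters of equal size, $\alpha=\Omega(1)$ and $\kappa\ge n$, the optimal cost is*

$$\Theta\Big((\sqrt c+\rho\sqrt n)\sqrt\kappa\,\log\frac1\epsilon\Big).$$

In this last regime, tune the counts for $\rho=\sqrt{c/n}$. The algorithm then uses $O(\sqrt{c\kappa}\log(1/\epsilon))$ uplinks and $O(\sqrt{n\kappa}\log(1/\epsilon))$ D2D transmissions in expectation. The lower bound with $\rho=0$ shows that no amount of D2D traffic reduces the order of the first number. The lower bound with $\rho=1$ shows that the second is the optimal order for all transmissions combined.

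### 6.2 Case 2: Sparse Grids

Let every client have an uplink, and let the D2D links form a $D$-dimensional grid with equal sides.

**Corollary 6.2.** *Let Assumption 1 hold with $\kappa\ge n$, and let $1/n\le\rho\le1$ and $\epsilon\le1/16$. The optimal cost divided by $\sqrt{n\kappa}\log(1/\epsilon)$ is as follows, with constants depending on $D$.*

| D2D graph | Normalized optimal cost |
|---|---|
| No links | $\Theta(1)$ |
| Line | $\Theta(\sqrt\rho)$ |
| Planar grid | $\Omega(\rho)$ and $O(\rho\log^2(2/\rho))$ |
| Grid with $D\ge3$ | $\Theta(\rho)$ |
| Complete graph | $\Theta(\rho)$ |

Thus neither high degree nor a large spectral gap is necessary to obtain the full benefit of cheap D2D links.

## 7 Conclusion

For smooth, strongly convex losses and dimension-independent protocols, nearest-neighbor distances and spanning trees determine the communication cost of learning on every undirected network within $O(\log^2n)$. For $\kappa\ge n$, we also obtained the optimal order on equal, dense clusters with time-varying directed links. Open problems include closing the logarithmic gap, especially in the plane, and characterizing general directed networks.

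## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.1

Let $\ell(v)=f(x^t)+\langle\nabla f(x^t),v-x^t\rangle$ and $B_j=f(w_j)-\ell(w_j)\ge0$. By (1) and (3),

$$y^t-x^t=\frac{z^t-u_0}{1+\tau},\qquad(1+\tau)\ell(y^t)=\ell(z^t)+\sum_j\tau_j\ell(w_j).$$

Smoothness and $\ell(x^*)\le f(x^*)$ therefore give

$$(1+\tau)F(y^t)\le\sum_j\tau_j\big(F(w_j)-B_j\big)+\langle\nabla f(x^t),z^t-x^*\rangle+\frac{\beta\|z^t-u_0\|^2}{2(1+\tau)}.\tag{5}$$

Both $q_j$ and $q_{j+1}$ are constant on a block of level $j$. Hence

$$\sum_jg_j=\nabla f(x^t)+\sum_{j<J}e_j,\qquad e_j:=g_j-\nabla f(q_j)+\nabla f(q_{j+1}).$$

By (3), $\sum_jg_j=\mu\sum_j\tau_j(u_j-z^t)$, so

$$\Big\langle\sum_jg_j,z^t-x^*\Big\rangle=\frac\mu2\sum_j\tau_j\big(\|u_j-x^*\|^2-\|z^t-x^*\|^2-\|z^t-u_j\|^2\big).\tag{6}$$

The vectors $u_j,q_j,q_{j+1}$ are determined before the current list $S_j$ is drawn. Thus $\mathbb E\langle e_j,u_j-x^*\rangle=0$, and Young's inequality gives

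$$-\mathbb E\langle e_j,z^t-x^*\rangle\le\frac{\mu\tau_j}4\mathbb E\|z^t-u_j\|^2+\frac{\mathbb E\|e_j\|^2}{\mu\tau_j}.\tag{7}$$

The entries of $S_j$ are independent. Comparing both gradients with $\nabla f_i(x^t)$ and applying (4) pointwise gives

$$\mathbb E\|e_j\|^2\le\frac{4^{-j}}n\sum_i\mathbb E\|\nabla f_i(q_j)-\nabla f_i(q_{j+1})\|^2\le4\beta\,4^{-j}\,\mathbb E[B_j+B_{j+1}].$$

This also holds for $j=0$, where $q_0=x^t$. Since $\tau_j^2=16\kappa4^{-j}$, the last term of (7) is at most $\frac{\tau_j}4\mathbb E[B_j+B_{j+1}]$.

Substitute (6) and (7) into (5). The coefficient of $\mathbb EB_j$ is at most $-\tau_j+\tau_j/4+\tau_j/2\le0$. The coefficient of $\mathbb E\|z^t-u_j\|^2$ is also nonpositive; for $j=0$ this uses $\beta/(2(1+\tau))\le\mu\tau_0/32$. Dropping these terms and subtracting $\tau\,\mathbb EF(y^t)$ proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Fix a level $j$. By convexity, the sum of $\Phi(w_j,u_j)$ over any block after the first is at most the sum of $\Phi(y^t,z^t)$ over the preceding block. Since $\Phi\ge0$,

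$$\sum_t\big[\Phi(w_j,u_j)-\Phi(y^t,z^t)\big]\le\frac{N_0}{N_j}\Phi(x^{\rm in},x^{\rm in})\le\frac{2N_0}{N_j}F(x^{\rm in}).$$

The last step uses strong convexity. Sum Lemma 4.1 over $t$, divide by $N_0$, and use convexity of $F$. ∎

### A.3 Proof of Corollary 4.3

For (a), put $S=\sum_j\sqrt{2^{-j}C_j}$ and $\hat N_j=16\sqrt\kappa\,S\sqrt{2^{-j}/C_j}$. For (b), put $\hat N_j=16\sqrt\kappa\,(J+1)2^{-j}$. In both cases $\hat N_j$ decreases in $j$, and $8\sqrt\kappa\sum_j2^{-j}/\hat N_j=1/2$.

Let $N_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\hat N_j$. Theorem 4.2 gives the contraction. Levels with $N_j\ge2$ cost at most $2\sum_j\hat N_jC_j$ in total. Levels with $N_j=1$ require at most one full poll between them. ∎

### A.4 Proof of Proposition 5.1

Choose as the hub a client $o$ with $\mathbb E\,d(o,X_1)\le\delta_1$, which exists by averaging. Given a sample $X_1,\dots,X_s$, join $X_1$ to $o$, and join each later entry to its nearest predecessor. This tree has expected length at most

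$$\delta_1+\sum_{k<s}\delta_k\le2\sum_{k\le s}\delta_k .$$

Each tree edge, realized by a cheapest path, carries two query points outward and one partial sum inward. This gives $C_j$ for $j<J$.

An infinite sample almost surely contains every client. Joining each entry to its nearest predecessor shows that $M_0\le\sum_{k\ge1}\delta_k$. By Fact 1,

$$\sum_{k>n}\delta_k\le n\delta_n\le\sum_{k\le n}\delta_k .$$

Hence $M_0\le2\sum_{k\le n}\delta_k$. A full poll along a minimum spanning tree of the clients costs $2M_0\le C_J$.

Next, $\sum_{k\le s}\delta_k\le\Lambda\sum_{k\le s}k^{-1/2}\le2\Lambda\sqrt s$. This gives $M_0\le4\Lambda\sqrt n$, $\lambda_j\le2\Lambda$ and $\Lambda^+\le2(J+1)^2\Lambda$.

Finally, suppose distances between distinct clients lie in $[d_0,\Delta d_0]$ with $d_0>0$. Then $\Lambda\ge\sqrt n\,\delta_n\ge\sqrt n\,d_0/4$. Since $2^J<2\sqrt n$,

$$\lambda_j\le2^j\Delta d_0\le8\Delta\,2^{j-J}\Lambda .$$

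Together with $\lambda_j\le2\Lambda$, this yields $\sum_j\sqrt{\lambda_j}=O(\sqrt\Lambda\log(2\Delta))$. ∎

## Appendix B: Proof of Proposition 5.2

### B.1 From Protocols to Communication Patterns

A *pattern* lists the recipients of every node's message in each of the $Q$ steps. There are finitely many patterns, and each has a price.

A *template* consists of a finite index set $I$ and, for each client $i$, a vector $b_i\in\mathbb R^I$ and a family $\mathcal P_i$ of disjoint pairs of indices. It defines

$$\phi(\xi)=\frac1n\sum_i\Big[\frac\mu2\|\xi-b_i\|^2+\frac{\beta-\mu}4\sum_{\{h,h'\}\in\mathcal P_i}(\xi_h-\xi_{h'})^2\Big],$$

with minimizer $\xi^*$. Given a pattern, define which indices each node *knows* by three rules:

1. Client $i$ initially knows the support of $b_i$.
2. A client that knows one index of one of its pairs also knows the other.
3. A recipient learns everything the sender knew when sending.

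Let $\mathcal K$ be the set known to the PS at the end.

**Lemma B.1.** *If a protocol attains accuracy $\epsilon$ at cost $\mathcal C$, then for every template there is a distribution on patterns with expected price at most $\mathcal C$ such that*

$$\frac\mu2\,\mathbb E\sum_{h\notin\mathcal K}(\xi^*_h)^2\le\epsilon\big(\phi(0)-\phi(\xi^*)\big).$$

*Proof.* Let $U$ have uniformly random orthonormal columns $(v_h)_{h\in I}$ in $\mathbb R^p$. Put $\bar b=\frac1n\sum_ib_i$, and let $\mathbb B$ be the ball of radius $R_0=2\|\bar b\|+1$ around the origin. For $\eta>0$, define

$$T_i=\{x:|\langle v_h-v_{h'},x\rangle|\le\eta\text{ for all }\{h,h'\}\in\mathcal P_i\},$$

$$f_i(x)=\frac\mu2\|x-Ub_i\|^2+\frac{\beta-\mu}2\operatorname{dist}^2(x,T_i\cap\mathbb B).$$

Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. So Assumption 1 holds.

*The minimizer.* The inequality $f(x^*)\le f(0)$ gives $\|x^*\|\le2\|\bar b\|$, and likewise $\|\xi^*\|\le2\|\bar b\|$. Since $0\in T_i$, projection onto $T_i$ does not increase norms. As the pairs in $\mathcal P_i$ are disjoint, every $x\in\mathbb B$ satisfies

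$$\operatorname{dist}^2(x,T_i\cap\mathbb B)=\frac12\sum_{\{h,h'\}\in\mathcal P_i}\big(|\langle v_h-v_{h'},x\rangle|-\eta\big)_+^2 .$$

Thus $x^*=U\xi^\eta$, where $\xi^\eta$ does not depend on $p$ or $U$. As $\eta\to0$, the function $\xi\mapsto f(U\xi)$ converges to $\phi$ uniformly on $\|\xi\|\le R_0$. Hence $\xi^\eta\to\xi^*$ and $F(0)\to\phi(0)-\phi(\xi^*)$.

*A simulated run.* Fix the shared randomness and a pattern. Simulate the protocol with two changes:

- Deliver messages as the pattern prescribes, using a blank message if a prescribed sender stays silent.
- When answering a query of client $i$, keep only those constraints of $T_i$ whose pairs the client currently knows. Call the resulting set $T_i'$.

By induction, each node's simulated history is a function of the columns $v_h$ whose indices it knows.

For each query, let $y$ be its projection onto $T_i'\cap\mathbb B$. For the PS, let $y$ be the projection of its output onto $\mathbb B$. In both cases $\|y\|\le R_0$, and $y$ is a function of the columns known to that node. Conditional on those columns, an unknown column is uniform on a unit sphere in a subspace of dimension at least $p-|I|$. Therefore, for each unknown $h$,

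$$\Pr\big(|\langle v_h,y\rangle|>\eta/2\big)\le\frac{4R_0^2}{\eta^2(p-|I|)}.$$

The number of patterns, queries and indices does not depend on $p$. With probability $1-o(1)$ as $p\to\infty$, none of these events occurs for any pattern.

*The actual run.* On this good event, the point $y$ of each query satisfies every omitted constraint, since both indices of an omitted pair are unknown. It is therefore also the projection of the query onto $T_i\cap\mathbb B$. So the simulated value and gradient are the true ones.

Now take the pattern produced by the actual run. By induction over the steps, its simulation equals the actual run. Projection onto $\mathbb B$ does not increase the distance to $x^*$, so

$$F(\hat x)\ge\frac\mu2\|\hat x-x^*\|^2\ge\frac\mu2\sum_{h\notin\mathcal K}\big(|\xi_h^\eta|-\eta\big)_+^2 .$$

Take expectations, let $p\to\infty$, and then let $\eta\to0$. Distributions on patterns form a compact set, and a limit point has the required properties. ∎

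### B.2 The Spanning Tree Bound

Root a minimum spanning tree of all nodes at the PS. Let $m_i$ be the length of the edge from client $i$ to its parent. Use the template with $I=[n]$, no pairs, and $b_i$ equal to $n\sqrt{m_i}$ times the $i$-th unit vector. Then $\xi_i^*=\sqrt{m_i}$ and $\phi(0)-\phi(\xi^*)=\mu M/2$. Lemma B.1 gives

$$\mathbb E\sum_{i\notin\mathcal K}m_i\le\epsilon M.$$

Let $Y\supseteq\mathcal K$ be the set of clients with a directed path of messages to the PS. These messages contain a spanning tree of $Y\cup\{0\}$ directed toward the PS. It has one edge leaving each client, so its length is at most the price of the pattern.

Adding the parent edges of the clients outside $Y$ connects all nodes. Hence the price is at least $M-\sum_{i\notin\mathcal K}m_i$, and $\mathcal C\ge(1-\epsilon)M$.

### B.3 The Moat Bound

Assume the family is nonempty. Round each $\omega_an$ up to an integer, which only strengthens the claim. For moat $a$, choose a set $A_a$ of $\omega_an$ clients within its inner radius, and a set $A'_a$ of equally many clients at or beyond its outer radius.

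*The template.* Let $L=2(Q+2)$, and use indices $(a,h)$ for $0\le h\le L$. Give the pair $\{(a,h),(a,h+1)\}$ to the clients of $A_a$ if $h$ is even, and to those of $A'_a$ if $h$ is odd. Give all clients the same vector $b$, supported on the indices $(a,0)$. With $\gamma_a=(\kappa-1)\omega_a/2$,

$$\phi(\xi)=\frac\mu2\Big[\|\xi-b\|^2+\sum_a\gamma_a\sum_{h<L}(\xi_{a,h}-\xi_{a,h+1})^2\Big].$$

Define $\theta_a>0$ by $\cosh\theta_a=1+1/(2\gamma_a)$. Then $\theta_a^2\le1/\gamma_a$ and $e^{\theta_a}\le2+1/\gamma_a\le4n$. Since $\kappa\ge2$,

$$\frac1{\theta_a}\ge\frac12\max\Big\{\sqrt{\kappa\omega_a},\frac1{\ln(4n)}\Big\}.\tag{8}$$

The stationarity equations show that $\xi^*_{a,h}$ is proportional to $\cosh((L+\frac12-h)\theta_a)$. Choose $b_{a,0}>0$ so that $\sum_h(\xi^*_{a,h})^2=W_a/\theta_a$, and put $\Psi=\sum_aW_a/\theta_a$. We have

$$e^{-\theta_a}\xi^*_{a,h}\le\xi^*_{a,h+1}\le\xi^*_{a,h}.\tag{9}$$

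Because $\phi$ is quadratic, (9) gives

$$\phi(0)-\phi(\xi^*)\le\frac\mu2\sum_a(1+\gamma_a\theta_a^2)\frac{W_a}{\theta_a}\le\mu\Psi .$$

*Accuracy requires progress.* The indices of chain $a$ known to at least one node form an initial segment. It starts with two indices and grows by at most one per step. So its final size $P_a$ is at most $L/2$. By (9),

$$\sum_{h\ge P_a}(\xi^*_{a,h})^2\ge e^{-2\theta_aP_a}\sum_{h\le L-P_a}(\xi^*_{a,h})^2\ge\frac{W_a}{2\theta_a}e^{-2\theta_aP_a}.$$

Lemma B.1 now gives $\mathbb E\sum_a\frac{W_a}{\theta_a\Psi}e^{-2\theta_aP_a}\le4\epsilon$. By Jensen's inequality and $\epsilon\le1/16$,

$$\mathbb E\sum_aW_aP_a\ge\frac\Psi2\ln\frac1{4\epsilon}\ge\frac\Psi4\ln\frac1\epsilon .\tag{10}$$

*Progress requires payment.* For $h\ge1$, index $(a,h)$ originates in one of $A_a,A'_a$. It must reach the other set before $(a,h+1)$ can become known. These crossings alternate in direction and occupy disjoint time intervals. Chain $a$ therefore makes at least $(P_a-3)/2$ round trips.

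The zones $Z_a=\{v:d(i_a,v)<R_a\}$ are disjoint. There are two cases.

- *The PS is not in $Z_a$.* Follow an outward crossing until it first leaves $Z_a$. Its senders up to that point are clients in $Z_a$, and they pay at least $W_a$ in total. No payment is counted for two such moats.
- *The PS is in $Z_a$.* This holds for at most one moat. If either leg of a round trip avoids the PS, that leg costs at least $d(A_a,A'_a)\ge W_a$. Otherwise, the parts of the two legs before they reach the PS cost at least $d(A_a,0)+d(A'_a,0)\ge W_a$.

Thus $\sum_aW_a(P_a-3)/2$ is at most twice the price of the pattern.

We also have $\sum_aW_a\le M$. With two or more moats, a tour of their centers has length at least $2\sum_aR_a$, and doubling a minimum spanning tree gives a tour of length at most $2M$. With one moat, $R_a$ is at most a distance between clients, hence at most $M$.

Using Section B.2, we conclude that

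$$\mathbb E\sum_aW_aP_a\le4\mathcal C+3M\le8\mathcal C .$$

By (10), $\mathcal C\ge\frac\Psi{32}\ln\frac1\epsilon$. Inequality (8) completes the proof. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 6.1

*Lower bound.* Replace every cluster by an undirected clique with link price $\rho$. Any protocol for the given digraphs runs on this network at no greater cost. Distances are $\rho$ within clusters, $1$ to the PS, and $2$ between clusters. Hence

$$M=c+\rho(n-c)\ge(c+\rho n)/2 .$$

There are two separated families, each omitted if its widths are zero:

- One moat per cluster, with radii $\rho$ and $1$ and mass $n_\ell/n$. This uses $n_\ell\le n/2$ and gives $\sum_aW_a\sqrt{\omega_a}=(1-\rho)\Sigma$.
- One moat per client, with radii $0$ and $\rho/2$ and mass $1/n$. This gives $\rho\sqrt n/2$.

Since $\Sigma\le\sqrt n$, the larger value is $\Omega(\Sigma+\rho\sqrt n)$. Apply Proposition 5.2.

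*Upper bound.* Use the PS as the hub, so that query points are distributed for free. In cluster $\ell$, each polled client starts with one partial sum.

Put $\nu=\lfloor1/\alpha\rfloor$. Among any $\nu+1$ clients of a cluster, two have a common out-neighbor. While the number $s$ of holders exceeds $2\nu$, they all transmit. Once the digraph is revealed, greedily form disjoint pairs of holders with a common out-neighbor. At most $\nu$ holders remain unpaired. Each pair's sum passes to its common out-neighbor, and sums at the same client are added.

This round costs $\rho s$ and removes at least $(s-\nu)/2\ge s/4$ partial sums. The merging therefore costs at most $4\rho$ per polled client. The remaining holders use their uplinks. By concavity of the minimum, we may take

$$C_j=4\rho\,4^j+\sum_\ell\min\Big\{\frac{4^jn_\ell}n,\frac2\alpha\Big\},\qquad C_{\rm full}=4\rho n+\frac{2c}\alpha .$$

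We bound $\sum_j\sqrt{2^{-j}C_j}$ using subadditivity of the square root. The first term of $C_j$ contributes $O((\rho\sqrt n)^{1/2})$.

Divide the clusters into at most $H$ classes, with sizes within a factor of two in each class. A class of $m$ clusters whose largest size is $\omega n$ contributes at most

$$\sum_j\sqrt{m\min\{2^j\omega,\,2^{1-j}/\alpha\}}=O\Big(\big(m\sqrt{\omega/\alpha}\big)^{1/2}\Big),$$

because the terms decay geometrically on both sides of their maximum. Cauchy–Schwarz over the classes gives

$$\Big(\sum_j\sqrt{2^{-j}C_j}\Big)^2=O\Big(\rho\sqrt n+\frac{H\Sigma}{\sqrt\alpha}\Big).$$

Apply Corollary 4.3(a).

For equal sizes, $H=1$ and $\Sigma=\sqrt c$. If also $\kappa\ge n$, then $c+\rho n\le(\sqrt c+\rho\sqrt n)\sqrt\kappa$, which proves the last claim. ∎

### C.2 Proof of Corollary 6.2

On the grid, two clients $h$ hops apart are at distance $\min\{2,\rho h\}$. The number of clients within $h$ hops of any client is $\Theta(\min\{n,(1+h)^D\})$. Fact 1 therefore gives

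$$\delta_k=\Theta\big(\min\{1,\rho(n/k)^{1/D}\}\big),\qquad1\le k\le n .$$

For $D=1$, it follows that $\Lambda=\Theta(\sqrt{\rho n})$. Moreover, $\lambda_j=O(2^j)$ when $4^j\le\rho n$, and otherwise

$$\lambda_j=O\Big(2^{-j}\rho n\Big(1+\ln\frac{4^j}{\rho n}\Big)\Big).$$

Summing square roots gives $\Lambda^+=O(\Lambda)$.

For $D\ge2$, we have $\Lambda=\Theta(\rho\sqrt n)$. If $D=2$, use $\Delta\le2/\rho$ in Proposition 5.1. If $D\ge3$, the bound $\lambda_j=O(\rho n^{1/D}4^{j(1/2-1/D)})$ grows geometrically in $j$, so $\Lambda^+=O(\Lambda)$.

For the empty and complete D2D graphs, $\Delta=1$. Their values of $\Lambda$ are $\Theta(\sqrt n)$ and $\Theta(\rho\sqrt n)$, respectively.

In every case $M\le M_0+1=O(\Lambda\sqrt\kappa)$, since $\kappa\ge n$ and $\rho n\ge1$. Theorem 5.4 gives the table. ∎
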